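\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sw}{\mathcal{S}_w}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title[Approximating the weakly efficient set by one polynomial]{The least degree of a single polynomial approximating the weakly efficient solution set of vector rational optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guo and Jiao approximate the weakly efficient solution set of a vector rational optimization problem by the sublevel set of one polynomial. We ask for the least degree $D(\delta)$ of a polynomial whose sublevel set, within the feasible set, contains all weakly efficient solutions and only weakly $\delta$-efficient ones. We prove that for every problem, in any dimension, $D(\delta)$ is bounded, of order $\sqrt{\log(1/\delta)}$, or of order $\log(1/\delta)$, and we give a geometric criterion that decides which. With two objectives it is always bounded. With three, all cases occur. For the first example of Guo and Jiao we show that $D(\delta)\sim\log(1/\delta)/(\pi\sqrt2)$, while majorants of the achievement function need degree at least $\delta^{-1/4}/5$.
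\end{abstract}

\maketitle

\section{Introduction}

A vector optimization problem usually has a continuum of solutions, and a short description of all of them is useful, for instance when they form the constraint set of another problem. We consider
\begin{equation}\label{VP}
{\rm Min}_{\R^m_+}\left\{f(x):=\left(\frac{p_1(x)}{q_1(x)},\ldots,\frac{p_m(x)}{q_m(x)}\right): x\in\Omega\right\},\tag{VROP}
\end{equation}
where $\Omega:=\{x\in\R^n: g_j(x)\ge0,\ j=1,\ldots,r\}$ and $p_i,q_i,g_j$ are real polynomials. As in \cite{GJ}, we assume:
\begin{enumerate}[(\bf {A}1)]
\item $\Omega$ is compact and not empty;
\item every $q_i$ is positive on $\Omega$.
\end{enumerate}
For $\delta\ge0$, a point $x\in\Omega$ is \emph{weakly $\delta$-efficient} if no $y\in\Omega$ has $f_i(y)<f_i(x)-\delta$ for all $i$. These points form the set $\Sw^\delta$, and $\Sw:=\Sw^0$ is the \emph{weakly efficient solution set}. In terms of the \emph{achievement function}
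\[
\psi(x):=\max_{y\in\Omega}\min_{1\le i\le m}[f_i(x)-f_i(y)],
\]
which is nonnegative on $\Omega$, we have $\Sw^\delta=\{x\in\Omega:\psi(x)\le\delta\}$.

Building on Lasserre's approach to quantified sets \cite{Las}, Guo and Jiao \cite{GJ} compute polynomials $\psi_k\ge\psi$ of degree at most $2k$ by semidefinite programming. They approximate $\Sw$ by the sets $\mathcal A(\delta,k):=\{x\in\Omega:\psi_k(x)\le\delta\}\subset\Sw^\delta$, each of which adds only one inequality to the description of $\Omega$. Related constructions and convergence rates appear in \cite{DHL,KH,MHL}. Those works study particular schemes. Our question is how good one inequality can be, however it is found. For $\delta>0$, let $D(\delta)$ be the least degree of a polynomial $\phi$ such that
\begin{equation}\label{eq:sandwich}
\Sw\subset\{x\in\Omega:\phi(x)\le0\}\subset\Sw^\delta .
\end{equation}

We determine the order of $D(\delta)$ as $\delta\to0$ for every problem \eqref{VP}. There are exactly three possibilities (Theorem~\ref{th:main}):
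\[
D(\delta)=O(1),\qquad D(\delta)\asymp\sqrt{\log(1/\delta)},\qquad D(\delta)\asymp\log(1/\delta).
\]
Roughly, the third occurs when $\Sw$ has a corner. The second occurs when it has no corner, but its boundary uses some connected components of an irreducible variety and omits others. Bi-objective problems always fall in the first case (Corollary~\ref{cor:two}), and an open class of problems with $m\ge3$ falls in the third (Corollary~\ref{cor:three}). For the problem $f=(x_1,x_2,x_1^2+x_2^2)$ on the unit disc, taken from \cite{GJ}, we find the exact constant (Theorem~\ref{th:sharp}):
\[
\lim_{\delta\to0}\frac{D(\delta)}{\log(1/\delta)}=\frac1{\pi\sqrt2}.
\]

The closest earlier results are the qualitative separation theory of Acquistapace, Andradas and Broglia \cite{AAB}, and the bounds of Beigel, Reingold and Spielman \cite{BRS} and Sherstov \cite{She} for sign-representing an intersection of two halfspaces. Subsection~\ref{sec:compare} explains what we take from them. To our knowledge, the intermediate order, the classification and the exact constant are new.

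Section~\ref{sec:prelim} lists the known results we use. Section~\ref{sec:types} divides the problems \eqref{VP} into three types. Section~\ref{sec:degree} proves the degree bounds and treats two examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $L:=\log(1/\delta)$ and take $\delta\le1/4$. Constants $c,C,\ldots$ are positive and may depend on the problem, but not on $\delta$ or on the polynomial under study. The notation $a\asymp b$ means $cb\le a\le Cb$ for small $\delta$. A \emph{Nash} map is an analytic semialgebraic map. A \emph{rational function of degree at most $k$} on a set is a quotient of polynomials of degree at most $k$ whose denominator is positive on that set.

We use the terminology of \cite{BCR} and the following facts from its Chapter~2.
\begin{enumerate}[(F1)]
\item A positive nondecreasing semialgebraic function of $\eta\in(0,1/4]$ is at least $\eta^B$ for some integer $B\ge1$.
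\item A closed semialgebraic set has the form $\{\min_a\max_b G_{ab}\le0\}$ for finitely many polynomials $G_{ab}$.
\end{enumerate}

\begin{theorem}[Sadullaev \cite{Sad}]\label{th:sad}
Let $K,K'$ be compact subsets of an irreducible complex algebraic set $A\subset\C^d$, with $K'$ not pluripolar in $A$. There is $C$ such that $\max_K|p|\le e^{C\deg p}\max_{K'}|p|$ for all polynomials $p$.
\end{theorem}

The hypothesis on $K'$ holds if it contains a full-dimensional real cube in a holomorphic chart of $A$. We apply the theorem to complexifications of irreducible real algebraic sets, which are irreducible.

\begin{theorem}[Passare and Rullg{\aa}rd \cite{PR}]\label{th:PR}
For a nonzero polynomial $\phi$ in two variables, the amoeba
\[
\{(\log|z_1|,\log|z_2|): z\in(\C\setminus\{0\})^2,\ \phi(z)=0\}
\]
has area at most $\pi^2$ times that of the Newton polygon of $\phi$, hence at most $\pi^2(\deg\phi)^2/2$.
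\end{theorem}

\begin{theorem}[Brenier \cite{Bre}, Caffarelli \cite{Caf}]\label{th:BC}
For nonempty bounded open convex sets $P,P'\subset\R^2$ there is a convex function $\Theta\in C^2(P)$ such that $\nabla\Theta:P\to P'$ is a homeomorphism and $\det\nabla^2\Theta={\rm area}(P')/{\rm area}(P)$.
\end{theorem}

\section{Classifying the weakly efficient solution set}\label{sec:types}

In this section, and up to and including Theorem~\ref{th:main}, we use only that $\psi:\Omega\to[0,\infty)$ is continuous and semialgebraic and that $\Sw^\delta=\{\psi\le\delta\}$.

We first remove the boundary of $\Omega$ by passing to the compact real algebraic set
\[
X:=\{z=(x,u)\in\R^{n+r}: u_j^2=g_j(x),\ j=1,\ldots,r\}.
\]
It projects onto $\Omega$, and we view functions of $x$ as functions on $X$. Put
\[
S:=\{z\in X:\psi(z)=0\},\qquad T_\delta:=\{z\in X:\psi(z)>\delta\}.
\]
Let $\chi=-1$ where $\psi=0$ and $\chi=1$ where $\psi>0$.

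\begin{lemma}\label{lem:lift}
If a rational function $\Phi$ on $X$ of degree at most $k$ satisfies $\chi\Phi>0$ on $S\cup T_\delta$, then $D(\delta)\le Ck$.
\end{lemma}
\begin{proof}
Average the numerator of $\Phi$ over all changes of sign of $u_1,\ldots,u_r$. The result has the same signs on $S$ and $T_\delta$, and is a polynomial in $x$ and the $u_j^2$. Replace $u_j^2$ by $g_j(x)$.
\end{proof}

A \emph{tower} consists of real algebraic sets $X=X_0\supset X_1\supset\cdots\supset X_N=\emptyset$ and, for $i<N$, polynomial maps $\pi_i:M_i\to X_i$ from compact nonsingular irreducible real algebraic sets, such that:
\begin{enumerate}[(a)]
\item $E_i:=\pi_i^{-1}(X_{i+1})$ is a finite, possibly empty, union of nonsingular irreducible hypersurfaces with normal crossings, called \emph{walls};
\item $\pi_i:M_i\setminus E_i\to X_i\setminus X_{i+1}$ is a biregular isomorphism;
\item $\chi$ is locally constant on $X_i\setminus X_{i+1}$.
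\end{enumerate}

Towers exist. Given $X_i\ne\emptyset$, take an irreducible component $V$. Choose a proper algebraic subset $Z\subset V$ containing the singular points of $V$, the points of $V$ on other components, and the boundary of $S\cap V$ in $V$. Let $X_{i+1}$ be the union of $Z$ and the other components. Hironaka's theorem \cite{Hir}, applied to $(V,Z)$, gives a projective regular map $\pi_i$ with (a) and (b). Its source is compact and affine \cite[Theorem~3.4.4]{BCR}, and replacing the source by the graph makes $\pi_i$ polynomial. The process stops by noetherianity.

Fix a tower, and write $\chi$ also for $\chi\circ\pi_i$. For a wall $W$, let $W^\circ$ be the set of its points that lie on no other wall. For $b\in W^\circ$, set $\tau_W(b)=1$ if $\chi$ takes different values on the two local sides of $W$ at $b$, and $\tau_W(b)=0$ otherwise. The function $\tau_W$ is locally constant on $W^\circ$.

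\begin{definition}
The tower is of
\begin{itemize}
\item \emph{type I} if every $\tau_W$ is constant;
\item \emph{type II} if it is not of type I, but $\tau_W$ is constant on $W^\circ\cap W_0$ for every wall $W$ and every connected component $W_0$ of $W$;
\item \emph{type III} otherwise.
\end{itemize}
\end{definition}

If $\dim M_i\le1$, the walls of $M_i$ are points, so this level has no effect on the type. In types I and II, $\chi$ is locally the sign of a polynomial, in the following sense.

\begin{proposition}\label{prop:local}
Suppose the tower is of type I or II, and fix $i<N$. There are polynomials $a_j\ge0$ and $v_j$, $j=1,\ldots,\kappa$, such that at every point of $X_i\setminus X_{i+1}$,
\begin{equation}\label{eq:local}
a:=\max_ja_j>0,\qquad\text{and}\qquad a_j\ge a/2\ \Longrightarrow\ \chi v_j>0 .
\end{equation}
In type I one can take $\kappa=1$.
\end{proposition}
\begin{proof}
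It suffices to find such polynomials on $M_i\setminus E_i$, with each $a_j$ a square. Indeed, $\pi_i^{-1}$ is a quotient of polynomials with a denominator that does not vanish on $X_i\setminus X_{i+1}$. We compose with it and multiply all the functions by one large even power of that denominator.

Let $b\in M_i$. Each wall $W$ through $b$ has a polynomial local equation $y_W$, and $\tau_W$ is constant near $b$. Hence, near $b$ and off $E_i$,
\begin{equation}\label{eq:char}
\chi=\pm\sgn\prod_{W\ni b}y_W^{\tau_W}.
\end{equation}
So $M_i$ is covered by open sets $U_1,\ldots,U_\kappa$ with polynomials $v_j$ such that $\chi v_j>0$ on $U_j\setminus E_i$. Take continuous functions $c_j\ge0$ supported in $U_j$ with $\max_jc_j=1$. By the Weierstrass theorem there are squares of polynomials $a_j$ with $|a_j-c_j|\le1/4$ on $M_i$. Then $a\ge3/4$, and $a_j\ge a/2$ forces $c_j>0$. This gives \eqref{eq:local}.

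In type I, let $y=(y_1,\ldots,y_t)$ generate the ideal of the union of the walls with $\tau_W=1$. Near any $b$, some $y_l$ is a unit times the product in \eqref{eq:char}, and it divides the other generators. Therefore $\chi y/\|y\|$ extends from $M_i\setminus E_i$ to a continuous unit vector $\theta$ on $M_i$. Choose a polynomial vector $\tilde\theta$ with $\tilde\theta\cdot\theta>0$ on $M_i$. Then $a_1=1$ and $v_1=\tilde\theta\cdot y$ work, since $\chi v_1=\|y\|\,\tilde\theta\cdot\theta$ off $E_i$.
\end{proof}

A \emph{corner} is a Nash map $\gamma$ from a neighborhood of $0\in\R^2$ into $\Omega$ such that $\chi\circ\gamma$ is constant on each of the four open quadrants near $0$, and the four values have product $-1$.

\begin{proposition}\label{prop:corner}
If the tower is of type III, there is a corner.
\end{proposition}
\begin{proof}
Let $\tau_W$ be nonconstant on $W^\circ\cap W_0$. The points lying on three or more walls have codimension at least two in the manifold $W_0$, so removing them leaves it connected. Hence some point lies on exactly two walls $W,W'$, with $\tau_W$ taking different values on the two sides of $W'$. Take Nash coordinates $(s,t,w)$ there with $W=\{s=0\}$ and $W'=\{t=0\}$. Let $\gamma(s,t)$ be the image of $(s,t,0)$ in $\Omega$.
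\end{proof}

\section{Degrees of the approximations}\label{sec:degree}

\subsection{Upper bounds}
For $0<\rho<1$ and $J\in\N$, put
\[
\sigma_{\rho,J}(t):=\sum_{j=0}^J\frac{2t\rho^j}{t^2+\rho^{2j}}.
\]
This is an odd rational function of degree $2J+2$. Each term has modulus at most $1$, and $\sigma_{\rho,J}\ge\rho$ on $[\rho^J,1]$. Summing two geometric series gives $|\sigma_{1/2,J}|\le8$.

\begin{proposition}\label{prop:log}
For every problem, $D(\delta)=O(L)$.
\end{proposition}
\begin{proof}
By (F2), $\Sw=\{G\le0\}$ with $G=\min_a\max_bG_{ab}$, and we may assume $|G_{ab}|\le1/2$ on $\Omega$. By (F1), there is $B$ such that $G\ge2\eta$ on $\{\psi\ge\delta\}$, where $\eta=\delta^B$. Take $J=\lceil\log_2(1/\eta)\rceil$ and $w_{ab}=\sigma_{1/2,J}(G_{ab}-\eta)$. Then $\min_a\max_bw_{ab}$ is at most $-1/2$ on $\Sw$ and at least $1/2$ on $\{\psi\ge\delta\}$.

Fix, independently of $\delta$, a polynomial $P$ within $1/4$ of $\min_a\max_b$ on the cube where all arguments lie in $[-8,8]$. The numerator of $P((w_{ab}))$ satisfies \eqref{eq:sandwich} and has degree $O(J)$.
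\end{proof}

Now let the tower be of type I or II. Put $\omega(\eta)=1$ in type I and $\omega(\eta)=\sqrt{\log(1/\eta)}$ in type II. Choose polynomials $h_i$ with $0\le h_i\le1$ on $X$ whose zero set in $X$ is $X_i$, taking $h_0=0$ and $h_N=1$. We first treat one level of the tower.

\begin{lemma}\label{lem:level}
Fix $i<N$. There is an integer $C$ such that, for every $\eta\in(0,1/4]$, some rational function $R$ on $X$ of degree at most $C\omega(\eta)$ satisfies $|R|\le1$ on $X$ and
\[
\chi R\ge\eta^C\quad\text{on }(S\cup T_\eta)\cap\{h_{i+1}\ge\eta,\ h_i\le\eta^C\}.
\]
\end{lemma}
\begin{proof}
Take $a_j,v_j$ from Proposition~\ref{prop:local}, scaled so that $|v_j|\le1$ on $X$. The set
\[
K_\eta:=\{z\in X: h_{i+1}(z)\ge\eta,\ \psi(z)\notin(0,\eta)\}
\]
is compact, and $\chi$ is continuous on it. By \eqref{eq:local}, the continuous function
\[
\max\Big\{h_i,\ \min\Big(a,\ \min_j\max\{a/2-a_j,\ \chi v_j\}\Big)\Big\}
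\]
is positive on $K_\eta$. By (F1) it is at least $\eta^B$ there. Thus, at points of $K_\eta$ with $h_i<\eta^B$,
\begin{equation}\label{eq:robust}
a\ge\eta^B,\qquad\text{and}\qquad a_j\ge a/2\ \Longrightarrow\ \chi v_j\ge\eta^B.
\end{equation}
In type I, take $R=v_1$.

In type II, let $\ell=\lceil\omega(\eta)\rceil$, $\rho=e^{-\ell}$ and $J=B\ell$, so that $\rho^J\le\eta^B$. Let $\sigma=\sigma_{\rho,J}/(J+1)$ and $\beta=\rho/(J+1)$. Then $|\sigma|\le1$, and $\sigma\ge\beta$ on $[\eta^B,1]$. Choose an integer $k=O(\ell)$ with $\kappa2^{-k}\le\beta/2$, and set
\[
R:=\frac{\sum_ja_j^k\,\sigma(v_j)}{\eta^{Bk}+\sum_ja_j^k}.
\]
Its degree is $O(\ell)$, and $|R|\le1$. Where \eqref{eq:robust} holds, the terms with $a_j\ge a/2$ have the sign $\chi$, and one of them has modulus at least $\beta a^k$. The other terms total at most $\kappa2^{-k}a^k$ in modulus. Hence $\chi R\ge\beta/(2\kappa+2)$, which is at least $\eta^C$ for a suitable $C>B$.
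\end{proof}

\begin{proposition}\label{prop:upper}
In types I and II, $D(\delta)=O(\omega(\delta))$.
\end{proposition}
\begin{proof}
We prove the following by descending induction on $i$. There is $A\ge1$ such that, for every $\delta\le1/4$, some rational function $\Phi$ of degree at most $A\omega(\delta)$ satisfies $|\Phi|\le1$ on $X$ and
\[
\chi\Phi\ge\delta^A\quad\text{on }(S\cup T_\delta)\cap\{h_i\le\delta^A\}.
\]
For $i=N$ the last set is empty. For $i=0$ the proposition follows from Lemma~\ref{lem:lift}.

Let $A$ and $\Phi$ be given for $i+1$, and take $C$ from Lemma~\ref{lem:level}. Put
\[
\mu=\delta^A,\qquad\eta=\mu^{C+2}/4,\qquad\lambda=\mu^{C+1}\eta^C/2,
\]
so that $\lambda\mu=2\eta^{C+1}$. With $R$ as in that lemma and $h=h_{i+1}$, define $\Phi'=h^{C+1}R+\lambda\Phi$. At a point of $S\cup T_\delta\subset S\cup T_\eta$ with $h_i\le\eta^C$, we have
\[
\chi\Phi'\ge\begin{cases}
\lambda\mu-\eta^{C+1}&\text{if }h\le\eta,\\
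\lambda\mu&\text{if }\eta\le h\le\mu,\\
\mu^{C+1}\eta^C-\lambda=\lambda&\text{if }h\ge\mu.
\end{cases}
\]
All three bounds are at least $\eta^{C+1}$. Since $\eta$ is bounded below by a fixed power of $\delta$, the function $\Phi'/2$ proves the claim for $i$, with a larger $A$.
\end{proof}

\subsection{Lower bounds}
The idea is that the Taylor series of a polynomial of low degree is dominated by one term at many scales, and one monomial cannot have the required signs.

\begin{lemma}\label{lem:dom}
Let $d\in\{1,2\}$ and $k,\ell\ge1$. Let $A_\alpha\ge0$, $\alpha\in\N^d$, satisfy $A_\alpha\le e^{Ck}3^{-|\alpha|}$ and $\sum_\alpha A_\alpha\ge1$. Call $\alpha$ \emph{leading at $\xi$} if it maximizes $A_\alpha e^{-\alpha\cdot\xi}$.
\begin{enumerate}[\upshape(i)]
\item Every index leading at a point of $[\ell,2\ell]^d$ has $|\alpha|\le C'k$, where $C'$ depends only on $C$.
\item If $\alpha$ is leading at all vertices of $\xi+[-2,2]^d$, then
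\[
A_\alpha e^{-\alpha\cdot\xi}>\sum_{\beta\ne\alpha}A_\beta e^{-\beta\cdot\xi}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\sum_\beta2^{-|\beta|}\le4$, some $\beta$ has $A_\beta\ge2^{-|\beta|-2}$. The upper bound on $A_\beta$ gives $|\beta|=O(k)$. A leading $\alpha$ satisfies $e^{Ck-\ell|\alpha|}\ge2^{-|\beta|-2}e^{-2\ell|\beta|}$, so $|\alpha|=O(k)$.

(ii) Comparing $\beta$ with $\alpha$ at a suitable vertex gives $A_\beta e^{-\beta\cdot\xi}\le e^{-2\|\beta-\alpha\|_1}A_\alpha e^{-\alpha\cdot\xi}$. The factors $e^{-2\|\beta-\alpha\|_1}$, $\beta\neq\alpha$, sum to at most $\coth^2(1)-1<1$.
\end{proof}

\begin{proposition}\label{prop:lowlog}
If there is a corner, then $D(\delta)\ge cL$ for small $\delta$.
\end{proposition}
\begin{proof}
Rescale the corner $\gamma$ so that its defining property holds on $[-1,1]^2$ and it is holomorphic near the closed bidisc of radius $3$. Its graph lies in an irreducible algebraic surface. By (F1), there is $c$ such that, with $\ell=cL$, the function $\psi\circ\gamma$ is either $0$ or greater than $\delta$ whenever $e^{-2\ell}\le|s|,|t|\le1$.

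Let $\phi$ of degree $k$ satisfy \eqref{eq:sandwich}, and put $F=\phi\circ\gamma$. On the range just described, $F$ has the sign $\chi\circ\gamma$ wherever it is nonzero, and it is positive in some quadrant. Normalize $\max_{[-1,1]^2}|F|=1$. By Theorem~\ref{th:sad} and Cauchy's estimates, Lemma~\ref{lem:dom} applies to the moduli of the Taylor coefficients of $F$.

Place a grid of $J\times J$ squares of side $4$ in $[\ell,2\ell]^2$, where $J=\lfloor\ell/4\rfloor$. Label each vertex by its lexicographically least leading index $\alpha$. Along a row, $\alpha_1$ is nonincreasing. If two vertices in a row have the same $\alpha_1$, then both labels are leading at both vertices, so the labels agree. Hence the label changes at most $C'k$ times in each row, and likewise in each column.

Suppose that a square with center $\xi$ has four equal labels. By Lemma~\ref{lem:dom}(ii), the four numbers $F(\pm e^{-\xi_1},\pm e^{-\xi_2})$ have the signs of one nonzero monomial. Their product is then positive, contrary to the definition of a corner. So every square has an edge along which the label changes. This gives $J^2\le4(J+1)C'k$, and therefore $\ell=O(k)$.
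\end{proof}

\begin{proposition}\label{prop:lowsqrt}
If the tower is not of type I, then $D(\delta)\ge c\sqrt L$ for small $\delta$.
\end{proposition}
\begin{proof}
Take a wall $W\subset M=M_i$ and points $b_0,b_1\in W^\circ$ with $\tau_W(b_e)=e$. Choose a polynomial $y$ vanishing on $W$, and a tuple $w$ of linear forms, such that $(y,w)$ are local coordinates on $M$ at both points. The vector field $\partial=\partial/\partial y$ is rational on $M$ and regular at $b_0$ and $b_1$. So it is a polynomial vector field divided by a polynomial $Q$ with $Q(b_0)Q(b_1)\ne0$. By induction, for a polynomial $p$ of degree $O(k)$,
\begin{equation}\label{eq:deriv}
\partial^jp=p_j/Q^{2j}\quad\text{on }M,\qquad\text{with }p_j\text{ a polynomial of degree }O(k+j).
\end{equation}

After rescaling $y$, the inverse charts $\gamma_e(y,w)$ are holomorphic near $\{y\in\C:|y|\le3\}\times\Gamma_e$, where $\Gamma_e$ is a small closed real cube centered at $w(b_e)$. We may assume that they avoid the zeros of $Q$, and that their real points avoid the other walls. By (F1), there is $c$ such that, with $\ell=cL$, the point $\pi_i(\gamma_e(y,w))$ lies in $S\cup T_\delta$ for real $y$ with $e^{-2\ell}\le|y|\le1$ and $w\in\Gamma_e$.

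Let $\phi$ of degree $k$ satisfy \eqref{eq:sandwich}, and let $p$ be its pullback to $M$. It is positive on one side of $W$ near $b_1$, so $p\not\equiv0$. Write
\[
p(\gamma_e(y,w))=\sum_jc_{e,j}(w)y^j,\qquad A_{e,j}:=\max_{\Gamma_e}|c_{e,j}|.
\]
Apply Theorem~\ref{th:sad} on the complexification of $M$, and then Cauchy's estimates. For each $e$, the sequence $(A_{e,j})_j$, divided by the positive maximum of $|p\circ\gamma_e|$ on $[-1,1]\times\Gamma_e$, satisfies the hypotheses of Lemma~\ref{lem:dom}. So the leading indices on $[\ell,2\ell]$ are $O(k)$.

By \eqref{eq:deriv}, both $c_{0,j}$ and $c_{1,j}$ are restrictions of the same function $p_j/(j!\,Q^{2j})$ on $W$. Since $W$ is irreducible, Theorem~\ref{th:sad} on its complexification gives
\[
e^{-C(k+j)}A_{0,j}\le A_{1,j}\le e^{C(k+j)}A_{0,j}.
\]
Consequently, the convex piecewise affine functions
\[
H_e(\xi):=\max_j(\log A_{e,j}-j\xi),\qquad e=0,1,
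\]
differ by $O(k)$ on $[\ell,2\ell]$, and each has $O(k)$ pieces there. Hence there is an interval $I$ of length at least $c'\ell/k$ on which both are affine, with slopes $-j_0$ and $-j_1$.

Suppose that $|I|\ge4$, and let $\xi$ be its midpoint. Choose $w\in\Gamma_e$ with $|c_{e,j_e}(w)|=A_{e,j_e}$. By Lemma~\ref{lem:dom}(ii), the term of index $j_e$ determines the signs of $p(\gamma_e(\pm e^{-\xi},w))$. These signs are the values of $\chi$ on the two sides of $W$. So $j_0$ is even and $j_1$ is odd. Then $H_0-H_1$ has slope of modulus at least $1$ on $I$, which forces $|I|=O(k)$. This bound also holds if $|I|<4$. Thus $\ell=O(k^2)$.
\end{proof}

\subsection{The three orders}

\begin{theorem}\label{th:main}
Assume {\upshape({\bf A1--2})} and fix any tower. As $\delta\to0$,
\begin{enumerate}[\upshape(i)]
\item in type I, $D(\delta)$ is bounded;
\item in type II, $D(\delta)\asymp\sqrt{\log(1/\delta)}$;
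\item in type III, $D(\delta)\asymp\log(1/\delta)$.
\end{enumerate}
In particular, the type does not depend on the tower, and it is III if and only if there is a corner.
\end{theorem}
\begin{proof}
The upper bounds are Propositions~\ref{prop:log} and~\ref{prop:upper}. The lower bounds follow from Propositions~\ref{prop:corner}, \ref{prop:lowlog} and~\ref{prop:lowsqrt}. By Proposition~\ref{prop:lowlog}, a corner is incompatible with (i) and (ii).
\end{proof}

\begin{corollary}\label{cor:two}
If $m\le2$, then $D(\delta)$ is bounded.
\end{corollary}
\begin{proof}
Repeating an objective if necessary, let $m=2$. The compact semialgebraic set $Y=f(\Sw)$ has no interior point, since such a point would be strictly dominated. So $\dim Y\le1$.

Apply Theorem~\ref{th:main} with a closed disc containing $f(\Omega)$ in place of $\Omega$ and with $\dist(\cdot,Y)$ in place of $\psi$. On a two-dimensional level of a tower, $\chi=1$ off the walls, because $\dim Y\le1$. Hence the tower is of type I. We obtain polynomials $\phi'$ of bounded degree which are nonpositive on $Y$ and positive at all points of the disc farther than $\delta$ from $Y$. The definition of $\psi$ gives $\psi(x)\le\dist(f(x),Y)$. So $\phi=(q_1q_2)^{\deg\phi'}\,\phi'\circ f$ satisfies \eqref{eq:sandwich}.
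\end{proof}

\begin{corollary}\label{cor:three}
Let $m\ge3$. Suppose that $f_m$ has a unique minimizer $\bar x$ on $\Omega$, that $\bar x$ is an interior point with $\nabla^2f_m(\bar x)$ positive definite, and that $\nabla f_1(\bar x),\ldots,\nabla f_{m-1}(\bar x)$ are linearly independent. Then $D(\delta)\asymp\log(1/\delta)$.
\end{corollary}
\begin{proof}
For small $(s,t)$, the function $f_m+sf_1+tf_2$ has a unique minimizer $\gamma(s,t)$ on $\Omega$, and $\gamma$ is Nash by the implicit function theorem. If $s,t>0$, then $\gamma(s,t)\in\Sw$.

Conversely, if $\gamma(s,t)\in\Sw$, then $\sum_i\lambda_i\nabla f_i=0$ there for some nonzero $\lambda\in\R^m_+$. By linear independence, $\lambda$ is a multiple of $(s,t,0,\ldots,0,1)$, so $s,t\ge0$. Thus $\gamma$ is a corner.
\end{proof}

\subsection{Comparisons with existing results}\label{sec:compare}

Walls and their parities on a resolution are used in \cite{AAB} to decide whether two fixed semialgebraic sets can be separated by a polynomial. Section~\ref{sec:types} borrows this viewpoint, and Theorem~\ref{th:main}(i) is in the spirit of that theory. Parts (ii) and (iii) measure the cost of an obstruction, and they show that obstructions come in exactly two strengths.

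Proposition~\ref{prop:log} is the method of \cite{BRS}, based on Newman's rational approximation of the sign function \cite{New}, combined with (F1) and (F2). We claim no novelty for its idea. For a flat quadrant, a lower bound of the same order follows from Sherstov's theorem on the intersection of two majority functions \cite{She}. These results do not identify the constant. Proposition~\ref{prop:lowlog} covers curved corners on arbitrary varieties by a different argument, whose use of dominant terms is related to the lopsidedness of \cite{Pur}.

The scheme of \cite{GJ} needs no prior description of $\Sw$. Our upper bounds start from a quantifier-free description, so they concern the size of the output and not the cost of computing it. They show that asking for a majorant of $\psi$ can cost exponentially more degree than asking for a separating polynomial; see Proposition~\ref{prop:major}.

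\subsection{Examples}

\begin{example}[The intermediate order]\label{ex:sqrt}
Let $\Omega=[-1,1]^2$, with $g_j=1-x_j^2$, and
\[
f(x)=\big(x_1,\ x_2,\ (1+x_1^2)x_2-x_2^3-3x_1\big).
\]
Points with $x_1=-1$ or $x_2=-1$ are weakly efficient. Since $f_3$ strictly decreases in $x_1$, any other point is strictly dominated if and only if $f_3(x_1,t)<f_3(x)$ for some $t\in[-1,x_2)$.

Put $\varrho=\sqrt{(1+x_1^2)/3}\in(1/2,1)$. The function $f_3(x_1,\cdot)$ decreases on $[-1,-\varrho]$, and
\[
f_3(x_1,t)-f_3(x_1,-\varrho)=(t+\varrho)^2(2\varrho-t)>0\qquad\text{for }-\varrho<t\le1.
\]
Hence $\Sw=\{x\in\Omega: x_2\le-\varrho\ \text{or}\ x_1=-1\}$.

Here $X$ is a torus. We may take $M_0=X$, with the two transversal nonsingular walls $\{x_1=-1\}$ and $W=\{3x_2^2=1+x_1^2\}$. On the first, $\tau=0$. The curve $W$ is irreducible, because $1-x_1^2$, $1+x_1^2$ and $2-x_1^2$ are independent modulo squares in $\C(x_1)$. It consists of four circles, with $\tau_W=1$ on the two where $x_2<0$ and $\tau_W=0$ on the other two. The remaining levels have dimension at most one. So the type is II, and $D(\delta)\asymp\sqrt{\log(1/\delta)}$.
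\end{example}

\begin{example}[{\cite[Example~4.1]{GJ}}]\label{ex:disc}
Let $\Omega$ be the closed unit disc and $f(x)=(x_1,x_2,x_1^2+x_2^2)$. Then $\Sw=\{x\in\Omega:x_1,x_2\le0\}$. Write $x=x^+-x^-$ for the coordinatewise positive and negative parts. We have
\begin{equation}\label{eq:psi}
\psi(x)\le\|x^+\|^2\ \text{ on }\Omega,\qquad\psi(x)\ge\|x^+\|^2/3\ \text{ on }[-1/2,1/2]^2.
\end{equation}
For the first bound, the weights $\lambda=(2x_1^-,2x_2^-,1)$ have sum at least $1$ and satisfy
\[
\lambda\cdot(f(x)-f(y))=\|x^+\|^2-\|y+x^-\|^2.
\]
For the second, let $z=\|x^+\|^2/3>0$ and $y=-x^--(z,z)\in\Omega$. Then $x_i-y_i\ge z$, and $\|x\|^2-\|y\|^2\ge3z-z-2z^2\ge z$.
\end{example}

\begin{proposition}\label{prop:major}
In Example~\ref{ex:disc}, let $\delta\le1/36$. A polynomial $\phi$ with $\phi\ge\psi$ on $\Omega$ and $\phi\le\delta$ on $\Sw$ has degree at least $\delta^{-1/4}/5$. In particular, $\Sw\subset\mathcal A(\delta,k)$ requires $k\ge\delta^{-1/4}/10$.
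\end{proposition}
\begin{proof}
The polynomial $\phi(-1/2,\cdot)$ lies in $[0,\delta]$ on $[-1/2,0]$. By \eqref{eq:psi}, it is at least $3\delta$ at $t=3\sqrt\delta$. Chebyshev's inequality gives
\[
3\le\cosh\big(\deg\phi\cdot\operatorname{arccosh}(1+4t)\big)\le e^{\deg\phi\,\sqrt{8t}},
\]
and $\log3/\sqrt{24}>1/5$.
\end{proof}

To find the exact growth of $D(\delta)$ in this example, we need the positivity of a theta series. It is an instance of the positivity of Gaussian-smoothed Wigner distributions \cite{dB}, and we include a proof. Write $H[z]=z^THz$.

\begin{lemma}\label{lem:theta}
If $H$ is a positive definite $2\times2$ matrix with $\det H<\pi^2$, then
\[
\vartheta_H(z):=\sum_{\alpha\in\Z^2}(-1)^{\alpha_1\alpha_2}e^{-H[\alpha-z]/2}>0\qquad\text{for all }z\in\R^2.
\]
\end{lemma}
\begin{proof}
First let $\det H=\pi^2$, so that $H[(s,t)]=\pi(as^2+(t+bs)^2/a)$ with $a>0$ and $b\in\R$. Poisson summation in $\alpha_2$ gives
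\[
\vartheta_H(z)=\sqrt{2a}\sum_{\alpha_1,\nu\in\Z}e^{-\frac{\pi a}2[(\alpha_1-z_1)^2+(\alpha_1-2\nu)^2]}\,e^{\pi\mathrm i(\alpha_1-2\nu)(z_2-b(\alpha_1-z_1))}.
\]
With $\mu=\alpha_1-\nu$, the double sum factors:
\[
\vartheta_H(z)=\sqrt{2a}\,\Big|\sum_{\mu\in\Z}e^{-\pi(a+\mathrm ib)(\mu-z_1/2)^2+\pi\mathrm i\mu z_2}\Big|^2.
\]
This is nonnegative and not identically zero.

If $\det H<\pi^2$, choose $t>1$ with $\det(tH)=\pi^2$. Then $e^{-H[\cdot]/2}$ is the convolution of $e^{-tH[\cdot]/2}$ with a positive Gaussian. So $\vartheta_H$ is the convolution of $\vartheta_{tH}$ with that Gaussian, and it is positive.
\end{proof}

\begin{theorem}\label{th:sharp}
In Example~\ref{ex:disc},
\[
D(\delta)=\Big(\frac1{\pi\sqrt2}+o(1)\Big)\log\frac1\delta\qquad\text{as }\delta\to0.
\]
\end{theorem}

The construction below is guided by the fact that Harnack curves have amoebas of maximal area \cite{MR}. The signs $(-1)^{\alpha_1\alpha_2}$ are those used to patchwork such curves.

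\begin{proof}
\emph{Lower bound.} Let $\phi$ satisfy \eqref{eq:sandwich}, and let $2\sqrt\delta\le s,t\le1/2$. By \eqref{eq:psi}, $\phi(-s,-t)\le0$, while $\phi$ is positive at the other three points $(\pm s,\pm t)$.

Suppose that $\phi$ has no zero on the torus $|z_1|=s$, $|z_2|=t$. Then the number of zeros of $\phi(\cdot,z_2)$ in $|z_1|<s$ is the same for all $z_2$ with $|z_2|=t$. For $z_2=\pm t$ the nonreal zeros come in pairs, so the parity of this number determines the sign of $\phi(s,z_2)\phi(-s,z_2)$. The product of the four values is therefore positive, a contradiction.

Thus the amoeba of $\phi$ contains a square of side $L/2-\log4$. Theorem~\ref{th:PR} gives $\deg\phi\ge(L-\log16)/(\pi\sqrt2)$.

\emph{Upper bound away from the axes.} Fix $0<b<\pi/\sqrt2$. Let $P$ be the open triangle with vertices $(0,0),(1,0),(0,1)$, and let $P'\supset[-b,0]^2$ be an open square of area less than $\pi^2/2$. The function $\Theta$ of Theorem~\ref{th:BC} has $0<\det\nabla^2\Theta<\pi^2$, and $P_0:=(\nabla\Theta)^{-1}([-b,0]^2)$ is a compact subset of $P$.

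For large $k$, put $\epsilon=e^{-bk}$ and $c_\alpha=e^{-k^2\Theta(\alpha/k)}$ for $\alpha\in kP\cap\Z^2$. Define
\[
\phi_0(s,t):=\sum_\alpha(-1)^{\alpha_1\alpha_2}c_\alpha s^{\alpha_1}t^{\alpha_2},\qquad
\hat\phi(s,t):=\sum_\alpha c_\alpha|s|^{\alpha_1}|t|^{\alpha_2}.
\]
Let $\epsilon\le|s|,|t|\le1$, with $\sgn s=(-1)^{e_1}$ and $\sgn t=(-1)^{e_2}$, where $e_1,e_2\in\{0,1\}$. Then $(\log|s|,\log|t|)=k\nabla\Theta(p)$ for some $p\in P_0$, and
\[
c_\alpha|s|^{\alpha_1}|t|^{\alpha_2}=\Lambda e^{-k^2B_p(\alpha/k)},
\]
where $\Lambda>0$ does not depend on $\alpha$, and $B_p(p')=\Theta(p')-\Theta(p)-\nabla\Theta(p)\cdot(p'-p)$.

The Hessian is positive definite near $P_0$, $\Theta$ is convex, and $P$ is bounded. Hence $B_p(p')\ge c\|p'-p\|^2$ for all $p\in P_0$ and $p'\in P$. Moreover,
\[
k^2B_p(\alpha/k)-\tfrac12\nabla^2\Theta(p)[\alpha-kp]\to0\qquad(k\to\infty),
\]
uniformly for $p\in P_0$ and bounded $\alpha-kp$. Finally,
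\[
\alpha_1\alpha_2+e_1\alpha_1+e_2\alpha_2=(\alpha_1+e_2)(\alpha_2+e_1)-e_1e_2.
\]
It follows, uniformly in $(s,t)$, that $\hat\phi=O(\Lambda)$ and
\[
(-1)^{e_1e_2}\phi_0(s,t)/\Lambda=\vartheta_{\nabla^2\Theta(p)}\big(kp+(e_2,e_1)\big)+o(1).
\]
The function $\vartheta_H(z)$ is continuous in $(H,z)$ and $2\Z^2$-periodic in $z$. By Lemma~\ref{lem:theta} and compactness, there is $c_0>0$ such that, for large $k$,
\begin{equation}\label{eq:signs}
(-1)^{e_1e_2}\phi_0\ge c_0\hat\phi\qquad\text{whenever }\epsilon\le|s|,|t|\le1.
\end{equation}

\emph{Correction along the axes.} Let
\[
\check\phi:=\sum_\alpha c_\alpha s^{2\lfloor\alpha_1/2\rfloor}t^{2\lfloor\alpha_2/2\rfloor}.
\]
This polynomial is positive everywhere, since $(1,1)\in kP$. On $[-1,1]^2$ it satisfies $|\phi_0|\le\check\phi$ and $|st|\check\phi\le\hat\phi$. Fix an integer $\nu\ge2$, and put $\epsilon'=\epsilon^{1-1/\nu}$ and
\[
\phi_1:=(st)^{2\nu}\phi_0+2\epsilon^{2\nu}(s^{2\nu}+t^{2\nu})\check\phi .
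\]
Its degree is at most $k+4\nu$.

Suppose that $(s,t)\in[-1,1]^2$ and $\max(s,t)>0$. If $\min(|s|,|t|)\le\epsilon$, the second term of $\phi_1$ exceeds the modulus of the first. Otherwise both terms are positive, by \eqref{eq:signs}. So $\phi_1(s,t)>0$.

If instead $s,t\in[-1,-\epsilon']$, then for large $k$,
\[
\frac{\phi_1}{(st)^{2\nu}\hat\phi}\le-c_0+4\epsilon^{2\nu}(\epsilon')^{-2\nu-2}=-c_0+4\epsilon^{2/\nu}<0.
\]

Now set $\phi(x)=\phi_1(x_1/2-\epsilon',\,x_2/2-\epsilon')$. It is negative on $\Sw$, and positive at every $x\in\Omega$ with $\max(x_1,x_2)>2\epsilon'$. By \eqref{eq:psi}, it satisfies \eqref{eq:sandwich} as soon as $8(\epsilon')^2\le\delta$, that is, as soon as $2b(1-1/\nu)k\ge L+\log8$. Therefore
\[
\limsup_{\delta\to0}\frac{D(\delta)}L\le\frac1{2b(1-1/\nu)}.
\]
Let $b\to\pi/\sqrt2$ and $\nu\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:concl}

One polynomial inequality describes the weakly efficient solution set of \eqref{VP} within tolerance $\delta$ at a degree that is bounded, of order $\sqrt{\log(1/\delta)}$, or of order $\log(1/\delta)$. The parities along the walls of a resolution decide which. The degree can grow only when there are at least three objectives, and even then it can be exponentially smaller than the degree of a suitable majorant of the achievement function. We have not shown that such polynomials can be computed without quantifier elimination. Finding a semidefinite scheme that attains these degrees remains open.

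\end{document}
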